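# Size-Uniform Simulation by Minimal Graph Neural ODEs: Universal Trajectories and a Sharp Obstruction for Adjoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-varying filters of a Graph Neural Differential Equation (GNDE) can be run on graphs of every size. We ask which dynamics a GNDE can imitate on all graphs at once, and whether it can also imitate their adjoints. For trajectories, the smallest architecture suffices. A GNDE with one layer, one hop and no channels beyond those of the target follows any message-passing dynamics to any accuracy, at every node and time. One choice of parameters serves all graphs and graphons with a given row-sum bound. Adjoints behave differently. For polynomial targets, the adjoint error can be reduced to order $q$, the largest weight that a node gives to neighbors with nearly equal features. This order is optimal: for every receptive radius there is a linear target that forces an error of order $q$, however wide the hidden layers are. One additional state channel removes the obstruction.

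## 1 Introduction

A GNDE (Poli et al., 2019) is a Neural ODE (Chen et al., 2018) whose velocity is computed by a Graph Neural Network (GNN). Its parameters do not refer to a particular graph, so a model fitted on a small graph can be deployed on a large one. Yan, Kulick and Tang (2025) bound the deployment error by

$$
\|\text{GNDE}-\text{target}\|\le \text{(I) model transfer}+\text{(II) training}+\text{(III) graph discretization}. \tag{1}
$$

Yan, Wang and Tang (2026) control Term (I) on sparse random graphs, both for trajectories and for the adjoint equations that produce gradients.

These estimates do not say whether the left side of (1) can be made small. In the architecture they analyze, each layer has only as many channels as the physical state. Once the depth and filter order are fixed, the remaining resource is the dependence of the filters on time. This suggests the following question.

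> *Which dynamics can a fixed GNDE architecture reproduce on all graphs simultaneously by varying its filters in time? When it reproduces the trajectories, can it also reproduce the adjoints?*

The second part matters when a surrogate is differentiated, as in control, data assimilation or stability analysis.

The scalar equation $\dot x=\mathbf L^2x$, with $\mathbf L$ the normalized adjacency matrix, shows the difficulty. With one-hop filters, a node must relay $\mathbf Lx$ while remembering $x$, yet it stores only one number. We use the phase $\theta=\omega x$, with $\omega$ large, as a *virtual channel*: it can make a full turn while $x$ moves by only $2\pi/\omega$. The phase leaves a vanishing trace on trajectories but a trace of order one on adjoints. Averaging over $\omega$ removes that trace, except where features coincide.

**Contributions.**

- **Universal trajectories.** A one-layer, one-hop GNDE with a bias and a gain simulates every Lipschitz message-passing dynamics, uniformly over graphs and graphons with bounded row sums. Larger GNDEs simulate no other autonomous Lipschitz dynamics. For polynomial targets and standard activations, the cost is polynomial in $1/\varepsilon$ (Theorem 1).
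- **Collapse of depth and filter order.** In the unmodified architecture of Yan, Wang and Tang with $\sigma=\tanh$, one layer and one hop simulate every depth and filter order after a constant slowdown (Theorem 2).
- **Sharp adjoint error.** For polynomial targets, the adjoint error is controlled by the weight of feature clusters (Theorem 3). It tends to zero on graphons with atomless inputs (Corollary 4). A determinant identity gives a lower bound of matching order (Theorem 5).
- **One more channel.** With one additional state channel, trajectories and adjoints of polynomial targets are both simulated uniformly (Theorem 6).

**Related work.**

*1) Size transferability.* Ruiz et al. (2020), Keriven et al. (2020) and the two papers above compare one model on different graphs. We compare a model with a prescribed dynamics on the same graph, uniformly in that graph.

*2) Size-uniform universality.* Böker et al. (2023) and Rauchwerger et al. (2024) prove universality of message passing over all graphons, with unrestricted width. Furuya et al. (2024) approximate maps from $d$ to $d'$ features for any number of tokens, using embedding dimension at most $d+3d'$. Bravo et al. (2024) show that one channel suffices to separate the graphs that color refinement separates. We approximate flows with no added channel, and we also treat their derivatives.

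*3) Controllability of Neural ODEs.* Lie brackets are a standard tool here (Agrachev and Caponigro, 2009; Cuchiero et al., 2020), as is imitating a wide layer by switching among narrow ones (Elamvazhuthi, 2025). The closest result we know is that of Li, Lin and Shen (2022). They show that one-channel convolutional flows with kernel size two are universal on a *fixed* periodic grid, in $L^p$ over the inputs. Agrachev and Letrouit (2024) interpolate finitely many configurations with generic equivariant fields. Neither result is uniform in the number of nodes. Dupont et al. (2019) use extra channels to avoid topological obstructions, and Kuehn and Kuntz (2023) use Liouville's formula to constrain the sign of a Jacobian determinant. Our targets are already flows, and our obstruction concerns how the determinant varies over the graph spectrum. Our construction also draws on two older ideas: evaluating formulas by commutators in few registers (Ben-Or and Cleve, 1992), and small, fast corrugations (Nash, 1954).

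**Organization.** Sections 2 and 3 fix the setting. Section 4 treats trajectories and Section 5 treats adjoints. The proofs are in Appendices A–E.

## 2 Notation and Preliminaries

### 2.1 Graphs and graphons

Fix $\Lambda\ge1$. A *network* is a probability space $(\Omega,\mu)$ with a symmetric measurable kernel $\mathsf L$ such that

$$
\sup_u\int|\mathsf L(u,v)|\,d\mu(v)\le\Lambda. \tag{2}
$$

Its shift operator is $\mathbf Lx(u)=\int\mathsf L(u,v)x(v)\,d\mu(v)$. It has norm at most $\Lambda$ on bounded functions and, by the Schur test, on $L^2(\mu)$. There are three main examples.

- A finite graph with uniform $\mu$ and $\mathbf L=\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$ satisfies (2) with $\Lambda=(d_{\max}/d_{\min})^{1/2}$.
- A graphon $W$ with degree function $d\ge c_{\min}>0$ and kernel $W(u,v)/\sqrt{d(u)d(v)}$ satisfies (2) with $\Lambda=c_{\min}^{-1/2}$.
- In its $n$-node sample with sparsity $\alpha_n$, a node at $u$ has degree $\mathrm{Bin}(n-1,\alpha_nd(u))$. By Chernoff's bound, (2) holds with $\Lambda=2c_{\min}^{-1/2}$ with probability at least $1-2ne^{-c_{\min}\alpha_n(n-1)/8}$.

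### 2.2 Function spaces

A state is a bounded measurable map $X=(X_1,\dots,X_F):\Omega\to\mathbb R^F$. States form a Banach space $\mathcal B$ with norm $\|X\|=\max_f\sup_u|X_f(u)|$ and closed balls $\mathcal B_R$, $R\ge1$. We write $e_f$ for the $f$-th channel direction.

The norm of $L^2(\mu;\mathbb R^F)$ is $\|\cdot\|_2$, and its operator norm is $\|\cdot\|_{\rm op}$. On a finite graph, $\|\cdot\|_2$ is the root-mean-square norm used by Yan, Wang and Tang.

Constants may depend on $\Lambda$ but **never on the network**.

### 2.3 Message-passing fields

A *field* $V$ assigns a map $\mathcal B\to\mathcal B$ to every network. Let $\|V\|_R$ be the supremum of $\|V(X)\|$ over all networks and all $X\in\mathcal B_R$.

Let $\mathcal P$ be the smallest class of scalar expressions that contains $1,X_1,\dots,X_F$ and is closed under linear combinations, pointwise products and $\mathbf L$. A field is *polynomial* if its components lie in $\mathcal P$. It is a *message-passing field* if, for every $R$, it is a $\|\cdot\|_R$-limit of polynomial fields.

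Message-passing fields are closed under composition, since polynomial fields are Lipschitz on balls. By the Weierstrass theorem, they are also closed under continuous pointwise maps and under aggregation $Y\mapsto\int\mathsf L(\cdot,v)\varphi(Y(\cdot),Y(v))\,d\mu(v)$ with continuous $\varphi$. They therefore include GNNs with such aggregation, of any depth and width. Among the examples of Yan, Wang and Tang, the heat, Fisher–KPP and SIS fields are polynomial, and the consensus field is a message-passing field.

## 3 Graph Neural Differential Equations

### 3.1 Architectures

The GNDE of Yan, Wang and Tang has $L$ layers, $K$ filter taps and $F\times F$ filters:

$$
\dot X=X^{(L)},\qquad X^{(0)}=X,\qquad X^{(\ell)}=\sigma\Big(\sum_{k=0}^{K-1}\mathbf L^kX^{(\ell-1)}H_k^{(\ell)}(t)\Big). \tag{3}
$$

An *extended GNDE* may also have biases, hidden layers of any width and a linear read-out. Its state still has $F$ channels, and its parameters are bounded and piecewise continuous in time. Its *radius* is $L(K-1)$.

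The *minimal GNDE* is

$$
\dot X=c(t)\,\sigma\big(XH_0(t)+\mathbf LXH_1(t)+\beta(t)\big), \tag{4}
$$

with gain $c(t)\in\mathbb R$ and bias $\beta(t)\in\mathbb R^F$. A *control* is a piecewise constant choice of $(c,H_0,H_1,\beta)$ with finitely many pieces. For $F=1$ it consists of four scalar functions.

- **AS1.** The activation $\sigma$ is Lipschitz, is not linear, and satisfies $\sigma(0)=0$.
- **AS1′.** AS1 holds, and $\sigma$ has a Lipschitz derivative.

### 3.2 Targets and errors

The target is an equation $\dot X^\star=V_t(X^\star)$ on $[0,T]$.

- **AS2.** For every $R$, the map $t\mapsto V_t$ is continuous in $\|\cdot\|_R$. Moreover, $V_t$ is bounded and Lipschitz on $\mathcal B_R$, uniformly in $t$ and the network.

An *$R$-solution* is a network together with a target solution that stays in $\mathcal B_R$. We compare it with the GNDE solution $X$ on the same network with $X(0)=X^\star(0)$.

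For a differentiable target, the adjoint solves $\dot A^\star=-DV_t(X^\star)^*A^\star$. The GNDE adjoint $A$ is defined in the same way from the GNDE velocity. Set

$$
\mathcal E_{\rm fwd}=\sup_{t\le T}\|X(t)-X^\star(t)\|,\qquad
\mathcal E_{\rm adj}=\sup\ \sup_{t\le T}\|A(t)-A^\star(t)\|_2,
$$

where the outer supremum is over terminal values $A(T)=A^\star(T)$ with $\|A(T)\|_2\le1$.

The controls below can be smoothed in time. Mollifying near the jumps changes the velocity only on a set of times of small measure. By Grönwall's inequality, this changes $\mathcal E_{\rm fwd}$, and under AS1′ also $\mathcal E_{\rm adj}$, by a uniformly small amount.

## 4 Approximation Analysis: Forward Trajectories

**Theorem 1** (Universal trajectories, proof in Appendix D). *Suppose that AS1 and AS2 hold.*

*(a) If each $V_t$ is a message-passing field, then for every $R$ and $\varepsilon>0$ there is one control for (4) such that $\mathcal E_{\rm fwd}\le\varepsilon$ for all $R$-solutions.*

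*(b) Suppose also that $V$ is autonomous and polynomial, and that $\psi(z)=\sigma(z+1)-2\sigma(z)+\sigma(z-1)$ is not identically zero and is $O(z^{-2})$. For $\varepsilon\le1$, the number of pieces and the size of all parameters can be bounded by $C\varepsilon^{-C}$, where $C=C(V,\sigma,T,R,\Lambda)$.*

*(c) Conversely, let $V$ be autonomous. If for all $T,R,\varepsilon$ some extended GNDE achieves $\mathcal E_{\rm fwd}\le\varepsilon$ for all $R$-solutions, then $V$ is a message-passing field.*

The condition in (b) holds for ReLU, $\tanh$ and softplus shifted to vanish at zero. The error in (a) contains no term in $n$ or $\alpha_n$, so the same control serves a cycle, a sparse random graph satisfying (2), and a graphon.

Condition (2) cannot be dropped. Take a bounded $\sigma$, a fixed control and a star with $n$ leaves. The hub value stays bounded, so every leaf sees $\mathbf Lx=O(n^{-1/2})$, and the leaves decouple as $n\to\infty$. Under $\dot x=\mathbf L^2x$, however, the velocity of a leaf is the mean of all leaf values.

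The next result uses neither a bias nor a gain.

**Theorem 2** (Collapse of depth and filter order, proof in Appendix D). *Let $\sigma=\tanh$, and let the target be (3) with any $L$ and $K$ and with continuous filters. For every $R$ and $\varepsilon>0$ there are $\varrho\ge1$ and piecewise constant $F\times F$ filters on $[0,\varrho T]$ such that the solution of*

$$
\dot X=\tanh\big(XH_0(t)+\mathbf LXH_1(t)\big)
$$

*satisfies $\sup_{t\le T}\|X(\varrho t)-X^\star(t)\|\le\varepsilon$ on every network, for every common initial value in $\mathcal B_R$.*

## 5 Approximation Analysis: Adjoints

### 5.1 Upper bound

Define the *cluster weight* of a state at scale $\delta$ by

$$
q_\delta(X)=\max_f\ \sup_{u\in\Omega,\ z\in\mathbb R}\ \int_{\{v:\,|X_f(v)-z|<\delta\}}|\mathsf L(u,v)|\,d\mu(v).
$$

It is at most $\Lambda$. By Fatou's lemma it is lower semicontinuous in $X$, and hence measurable along trajectories.

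**Theorem 3** (Proof in Appendix E). *Suppose that AS1′ holds and that $V$ is an autonomous polynomial field. There is $C=C(V,T,R,\Lambda)$ with the following property. For all $\varepsilon,\delta\in(0,1]$ there is one control for (4) such that every $R$-solution satisfies*

$$
\mathcal E_{\rm fwd}\le\varepsilon,\qquad \mathcal E_{\rm adj}\le\varepsilon+C\int_0^Tq_\delta(X^\star(t))\,dt. \tag{5}
$$

A condition on the input alone makes the last term small.

**Corollary 4** (Proof in Appendix E). *Take the controls of Theorem 3 with $\varepsilon=\delta\to0$, and fix any $R$-solution.*

*(a) On a graphon with degrees bounded below, $\mathcal E_{\rm adj}\to0$ if each channel of $X^\star(0)$ has an atomless distribution.*

*(b) On a finite simple graph, $\limsup\mathcal E_{\rm adj}\le CT/d_{\min}$ if each channel of $X^\star(0)$ takes distinct values at distinct nodes.*

### 5.2 Lower bound

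The cluster term in (5) is necessary, even when the model is tuned to one graph and one input.

**Theorem 5** (Proof in Appendix E). *Let $r,m,F\ge1$, and consider the target $\dot X^\star=\mathbf L^{r+1}X^\star$. There is an $e^T$-solution on a regular graph such that $q_\delta(X^\star(t))=1/m$ for all $t$ and all $\delta\le1/(2m)$. For this solution, every extended GNDE of radius at most $r$ satisfying AS1′ has*

$$
\mathcal E_{\rm adj}\ge\frac{e^{-T}\min\{1,2^{-r}T\}}{2m}.
$$

*The same holds on arbitrarily large regular graphs and on a step graphon.*

The constant in Theorem 3 does not depend on $m$. The optimal adjoint error in these examples is therefore $\Theta(1/m)$, while the forward error can be made arbitrarily small. For $m=1$ the input is constant. Thus a surrogate can be uniformly accurate in its predictions and still necessarily misrepresent the linear response of a homogeneous state.

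### 5.3 One additional channel

Theorem 5 shows that hidden width does not remove the obstruction. State width does.

**Theorem 6** (Proof in Appendix E). *Suppose that AS1′ holds and that $V$ is an autonomous polynomial field. Extend $X^\star$ and $A^\star$ by one zero channel. For every $R$ and $\varepsilon>0$ there is one control for (4) with $F+1$ channels such that $\mathcal E_{\rm fwd}\le\varepsilon$ and $\mathcal E_{\rm adj}\le\varepsilon$ for all $R$-solutions.*

Consequently, a GNDE of fixed radius needs no additional state channel to simulate the trajectories of all polynomial targets. It needs exactly one to simulate their adjoints as well.

These are existence results. The controls are large and oscillate quickly, and we make no claim that training finds them. We also do not characterize the individual targets for which the cluster term can be avoided.

## Appendix A. Two Bracket Identities

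We first treat the phase $\theta:\Omega\to\mathbb R$ as an independent channel. Let $\mathcal Q$ be defined like $\mathcal P$, with the additional generators $\cos\theta$ and $\sin\theta$. This class is closed under differentiation with respect to $\theta$ or $X_f$ in a direction that belongs to $\mathcal Q$. Put

$$
\{Q,Q'\}=D_\theta Q'[Q]-D_\theta Q[Q'].
$$

Let $\chi(\theta)=2\sin\theta+\frac23\sin3\theta$, so that $\chi'(\theta)=4\cos\theta\cos2\theta$. Define

$$
S=\sin\theta,\qquad
N_0=\cos\theta\,\mathbf L\chi(\theta)-\mathbf L\big(\sin2\theta+\tfrac14\sin4\theta\big),\qquad
N_1=\mathbf L\chi(\theta)-2\cos\theta\,\mathbf L\sin2\theta.
$$

Let $\mathcal P_{\rm odd}$ be the smallest linear space that contains $X_1,\dots,X_F$ and is closed under $\mathbf L$ and triple products.

**Lemma 7.** *For $p,p_1,p_2,p_3\in\mathcal P$,*

$$
p_1p_2p_3=\{S,\{p_3,\{p_2,\{p_1,S\}\}\}\},\qquad \mathbf Lp=\{p,N_0\}+\{\{p,S\},N_1\}. \tag{6}
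$$

*Hence every $p\in\mathcal P$ is a linear combination of iterated brackets of the generators $1,X_1,\dots,X_F,S,N_0,N_1$. For $p\in\mathcal P_{\rm odd}$, the generator $1$ is not needed.*

*Proof.* Elements of $\mathcal P$ do not depend on $\theta$. The three inner brackets in the first identity are therefore $p_1\cos\theta$, $-p_1p_2\sin\theta$ and $-p_1p_2p_3\cos\theta$. The identity follows from

$$
\{S,p\cos\theta\}=-p\sin^2\theta-p\cos^2\theta=-p.
$$

For the second identity, write $N_i(u)=\int\mathsf L(u,v)g_i(s,t)\,d\mu(v)$ with $s=\theta(u)$, $t=\theta(v)$ and

$$
g_0=\chi(t)\cos s-\sin2t-\tfrac14\sin4t,\qquad g_1=\chi(t)-2\cos s\sin2t.
$$

Since $\{p,S\}=p\cos\theta$, the right side at $u$ equals

$$
\int\mathsf L(u,v)\Big[p(v)\big(\partial_tg_0+\cos t\,\partial_tg_1\big)+p(u)\big(\partial_sg_0+\cos s\,\partial_sg_1+g_1\sin s\big)\Big]d\mu(v).
$$

In the coefficient of $p(v)$, the terms containing $\cos s$ cancel. What remains is

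$$
4\cos^2t\cos2t-2\cos2t-\cos4t=2\cos^22t-\cos4t=1.
$$

The coefficient of $p(u)$ is $\sin s\,\big(-\chi(t)+2\cos s\sin2t+g_1\big)=0$. This proves (6).

The last two assertions follow by induction on the expression $p$, taking $p_3=1$ for a product of two factors. ∎

## Appendix B. The Virtual Channel

Write $[U,U']=DU'[U]-DU[U']$ for the Lie bracket of fields. An *elementary field* has the form $g(X,\mathbf LX)e_f$, where the *profile* $g\in C^\infty(\mathbb R^{2F})$ is applied pointwise. A *Lie field* is a finite linear combination of iterated brackets of elementary fields. Single fields count as brackets of length one.

**Lemma 8.** *Let $p\in\mathcal P$, fix a channel $f$, and write $x=X_f$. There are finitely many $Q_1,Q_2,\ldots\in\mathcal Q$ such that, for all $\omega\ge1$ and $\vartheta\in\mathbb R$,*

$$
P_{\omega,\vartheta}(X)=\Big(p(X)+\sum_{k\ge1}\omega^{-k}Q_k(X,\omega x+\vartheta)\Big)e_f \tag{7}
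$$

*is a Lie field. In particular, $\|P_{\omega,\vartheta}-p\,e_f\|_R\le C/\omega$.*

*Proof.* Substitute $\theta=\omega x+\vartheta$, and put $Q^\omega=\omega^{-1}Q(X,\theta)e_f$ for $Q\in\mathcal Q$. The chain rule gives

$$
[Q^\omega,Q'^\omega]=\Big(\{Q,Q'\}+\omega^{-1}\big(D_xQ'[Q]-D_xQ[Q']\big)\Big)^\omega, \tag{8}
$$

where $D_x$ is taken with $\theta$ held fixed.

The fields $1^\omega$, $X_g^\omega$ and $S^\omega$ are elementary. For trigonometric polynomials $a$ and $b$, direct differentiation gives

$$
\omega^{-1}a(\theta)\,\mathbf Lb(\theta)\,e_f=\big[\omega^{-1}b(\theta)e_f,\ a(\theta)(\mathbf Lx)e_f\big]+(ab'-a'b)(\theta)\,(\mathbf Lx)e_f. \tag{9}
$$

Hence $N_0^\omega$ and $N_1^\omega$ are Lie fields.

Take the bracket expression for $p$ from Lemma 7, replace each generator $G$ by $G^\omega$, and multiply by $\omega$. Repeated use of (8) yields (7). The final estimate holds because elements of $\mathcal Q$ are bounded for $X\in\mathcal B_R$, uniformly in $\theta$. ∎

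The term $\omega^{-1}Q_1$ has a derivative of order one. We now average it.

**Lemma 9.** *For each polynomial field $V$ and each $R$ there is $C$ with the following property. For all $\delta,\eta\in(0,1]$ there is a Lie field $P$ such that, for $X\in\mathcal B_R$,*

$$
\|P(X)-V(X)\|\le\eta,\qquad\|DP(X)-DV(X)\|_{\rm op}\le\eta+Cq_\delta(X).
$$

*Proof.* It suffices to treat $V=p\,e_f$. By (7), up to an operator of norm $O(1/\omega)$,

$$
\big(DP_{\omega,\vartheta}(X)-DV(X)\big)\xi=D_\theta Q_1(X,\omega x+\vartheta)[\xi_f]\,e_f.
$$

*Tree expansion.* The expression $Q_1$ is a finite complex linear combination of terms

$$
u_0\longmapsto\int\prod_{\{i,j\}\in E}\mathsf L(u_i,u_j)\prod_i a_i(X(u_i))\,e^{\mathrm i\nu_i\theta(u_i)}\prod_{i\ne0}d\mu(u_i).
$$

Here $E$ is the edge set of a finite tree with root $0$, the $a_i$ are monomials, and $\nu_i\in\mathbb Z$. Indeed, a product identifies two roots, and $\mathbf L$ attaches a new root.

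Differentiation in $\theta$ inserts the factor $\sum_j\mathrm i\nu_j\xi_f(u_j)$. After substitution, the oscillating factor is

$$
e^{\mathrm i\vartheta\sum_i\nu_i}\,e^{\mathrm i\omega s},\qquad s=\sum_i\nu_i\,x(u_i).
$$

*Averaging.* Let the integer $\nu_*\ge1$ bound $\sum_i|\nu_i|$ in all terms, and set $\omega_0=\pi/(\nu_*R)$. For an integer $N\ge1/\omega_0$, let $P$ be the average of $P_{\omega,\vartheta}$ over

$$
\vartheta\in\Big\{\tfrac{2\pi l}{\nu_*+1}:0\le l\le\nu_*\Big\},\qquad\omega\in\{l\omega_0:N<l\le2N\}.
$$

Terms with $\sum_i\nu_i\ne0$ average to zero, and terms with all $\nu_i=0$ have zero $\theta$-derivative. Every remaining term therefore has at least two vertices of nonzero frequency. Since $|\omega_0s|\le\pi$, summing a geometric series bounds the modulus of the average of $e^{\mathrm i\omega s}$ by

$$
\Delta(s)=\min\{1,\pi/(N\omega_0|s|)\}.
$$

*Operator bound.* We claim that, for every vertex $j$ and every fixed $u_j$,

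$$
\int\Delta(s)\prod_{\{i,i'\}\in E}|\mathsf L(u_i,u_{i'})|\prod_{i\ne j}d\mu(u_i)\le\Lambda^{|E|}\Big(q_\delta(X)+\frac{\pi}{N\omega_0\delta}\Big). \tag{10}
$$

Re-root the tree at $j$, which is allowed because $\mathsf L$ is symmetric. Choose $i\ne j$ with $\nu_i\ne0$ as far from $j$ as possible. The descendants of $i$ do not occur in $s$, so we can integrate them out at a cost of $\Lambda$ each.

Next integrate $u_i$ with the other variables fixed. Since $|\nu_i|\ge1$, the condition $|s|<\delta$ confines $x(u_i)$ to an open interval of radius $\delta$. That set contributes at most $q_\delta(X)$, and its complement contributes at most $\Lambda\pi/(N\omega_0\delta)$. Integrating the remaining vertices from the leaves inward proves (10).

Now pair the term containing $\xi_f(u_j)$ with a test function $\zeta(u_0)$. Apply Cauchy–Schwarz with respect to the weight in (10), and use (10) once at $0$ and once at $j$. The $a_i$ are bounded on $\mathcal B_R$, so the operator norm of this term is at most a constant times the right side of (10). Summing the finitely many terms and taking $N$ large completes the proof. ∎

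## Appendix C. From Lie Fields to Controls

We treat two settings together.

- In the *plain setting*, AS1 holds and the state is $Y=X\in\mathcal B$.
- In the *lifted setting*, AS1′ holds and the state is $Y=(X,\xi)\in\mathcal B\times L^2$, with the maximum of the two norms. Each field $U$ is replaced by its lift $(U(X),DU(X)\xi)$.

Lie fields are finite compositions of $\mathbf L$ and smooth pointwise maps, and multiplication $\mathcal B\times L^2\to L^2$ is bounded. Thus Lie fields and their lifts are smooth, with all derivatives bounded on balls uniformly in the network. Lifting preserves brackets: this follows from the chain rule for bounded $\xi$, and by continuity for $\xi\in L^2$.

A *neuron* is a field $c\,\sigma\big(w\cdot(X,\mathbf LX)+\beta\big)e_f$. It is bounded and Lipschitz on balls in both settings. Because $\sigma(0)=0$, it is an instance of (4). A *program* is a finite composition of neuron flows. After rescaling the gains, a control can execute a program in any prescribed time.

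We use the following result (Pinkus, 1999, Theorems 3.1 and 4.1). *If $\sigma\in C^k(\mathbb R)$ is not a polynomial, where $k\in\{0,1\}$, then finite linear combinations of the functions $\sigma(w\cdot z+\beta)$ approximate every smooth function in $C^k$ on compact sets.* An activation satisfying AS1 is not a polynomial.

**Lemma 10.** *In either setting, let $P$ be a Lie field and let $\eta\in(0,1)$. For every sufficiently small $h>0$ there is a program $\Phi$ such that, on every network and for $\|Y\|\le R$,*

$$
\|\Phi(Y)-Y-hP(Y)\|\le h\eta,
$$

*and the whole path of the program stays within distance $\eta$ of $Y$.*

*Proof. Step 1: commutators.* Absorbing coefficients, write $P=\sum_jU_j$, where $U_j$ is a bracket of $k_j\le\bar k$ elementary fields. Let $\Gamma\ge1$ bound these elementary fields and their derivatives up to order $\bar k+1$ on the ball of radius $R+2$. In this step, constants depend only on $\bar k$ and the number of terms.

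For an elementary field $E$, let $\phi_s^E=e^{sE}$ be its flow. For bracket expressions, define recursively

$$
\phi_s^{[U,U']}=(\phi_s^U\circ\phi_s^{U'})^{-1}\circ\phi_s^{U'}\circ\phi_s^U.
$$

If $U$ has length $k$ and $\Gamma s$ is small, then

$$
\phi_s^U(Y)=Y+s^kU(Y)+O\big((\Gamma s)^{k+1}\big). \tag{11}
$$

This is the classical commutator formula (Mauhart and Michor, 1992), and its proof works in a Banach space. Suppose inductively that $\phi_s^U=\mathrm{id}+s^kU_s$ and $\phi_s^{U'}=\mathrm{id}+s^{k'}U'_s$, with smooth families satisfying $U_0=U$ and $U'_0=U'$. Then

$$
\phi_s^{U'}\circ\phi_s^U-\phi_s^U\circ\phi_s^{U'}=s^{k+k'}\big([U,U']+O(s)\big).
$$

Applying $(\phi_s^U\circ\phi_s^{U'})^{-1}$, whose derivative is $I+O(s)$, identifies the leading Taylor coefficient. The remainder bound follows from Taylor's theorem after the rescaling $E\mapsto E/\Gamma$, $s\mapsto\Gamma s$.

Compose the maps $\phi^{U_j}_{s_j}$ with $s_j=h^{1/k_j}$. The result $\phi$ consists of at most $C$ elementary flows, each run for a time of size at most $h^{1/\bar k}$. By (11),

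$$
\|\phi(Y)-Y-hP(Y)\|\le C\Gamma^{2\bar k}h^{1+1/\bar k},
$$

and its path stays within $C\Gamma h^{1/\bar k}$ of $Y$. Require

$$
C\Gamma^{2\bar k}h^{1/\bar k}\le\eta/2, \tag{12}
$$

with $C$ large enough that each of these flows is also $2$-Lipschitz on the ball of radius $R+1$.

*Step 2: neurons.* Consider one of the flows $e^{sE}$. Changing the sign of $E$ if necessary, we may assume $0\le s\le1$. Given $\rho>0$, the cited theorem provides neurons $G_1,\dots,G_m$ with $\|E-\sum_iG_i\|\le\rho$ on the ball of radius $R+2$. Let $\Gamma'\ge\Gamma$ bound the sum of their norms and Lipschitz constants there.

For $\tau=s/M$ with $M$ large, one sweep $e^{\tau G_m}\circ\dots\circ e^{\tau G_1}$ differs from $e^{\tau E}$ by at most $\tau\rho+C\Gamma'^2\tau^2$. Its path has length at most $\Gamma'\tau$. Propagating these errors with the flow of $E$ shows that $M$ sweeps follow that flow within $C(\rho+\Gamma'^2/M)$.

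Choose $\rho$, and then $M$, so that this is a sufficiently small constant multiple of $h\eta$. Replacing each of the boundedly many elementary flows by its sweeps gives $\Phi$. ∎

**Proposition 11.** *In either setting, let $C_V$ bound the norm and the Lipschitz constant of $V_t$ on the ball of radius $R+1$. Suppose that $[0,T]$ splits into finitely many equal intervals, on each of which $V_t$ is within $\eta$ of one Lie field on that ball. If $\eta$ is small in terms of $C_V$ and $T$, then one control follows all $R$-solutions within $C(C_V,T)\,\eta$.*

*Proof.* Choose $h\le\eta$ that divides the interval length and is small enough for Lemma 10, with radius $R+1$, for each of the Lie fields. On every time step of length $h$, execute the corresponding program.

Let $\epsilon_j$ be the error at time $jh$, so $\epsilon_0=0$. While $\epsilon_j\le1$, the program maps the current state $Y_j$ to within $2h\eta$ of $Y_j+\int_{jh}^{(j+1)h}V_t(Y_j)\,dt$. Therefore

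$$
\epsilon_{j+1}\le(1+C_Vh)\epsilon_j+C_V^2h^2+2h\eta.
$$

By induction, $\epsilon_j\le Te^{C_VT}(C_V^2+2)\eta\le1$. Between grid times, the error is at most $\epsilon_j+\eta+C_Vh$. ∎

## Appendix D. Proofs for Forward Trajectories

**Proof of Theorem 1.** (a) Fix $\eta>0$. By AS2, we can split $[0,T]$ into equal intervals on which $V_t$ varies by at most $\eta/3$ in $\|\cdot\|_{R+1}$. On each interval, approximate one value of $V_t$ within $\eta/3$ by a polynomial field. By Lemma 8, applied channel by channel, that field is within $\eta/3$ of a Lie field. Proposition 11 gives the claim.

(b) One interval suffices, and we can take $\eta\asymp\varepsilon$ and $\omega\asymp1/\varepsilon$. The number and lengths of the brackets in Lemma 8 do not depend on $\omega$, and $\Gamma\le C\omega^C$. By (12), $1/h$ and $1/\rho$ can be taken polynomial in $1/\varepsilon$. It remains to find polynomially many neurons of polynomial size in Step 2 of Lemma 10. Then $\Gamma'$, $M$, the number of pieces and the rescaled gains are all polynomial as well.

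By (9), each profile is a linear combination of functions $\sin(\alpha z+\gamma)$ and $y\cos(\alpha z+\gamma)$. Here $y$ and $z$ are coordinates on a fixed cube, and $\alpha$ (possibly zero) and the coefficients are $O(\omega)$. Since

$$
y\cos(\alpha z+\gamma)=\tau^{-1}\big(\sin(\alpha z+\gamma+\tau y)-\sin(\alpha z+\gamma)\big)+O(\tau),
$$

it suffices to approximate a sinusoid of one fixed nonzero frequency on $[-Z,Z]$ within $\rho'$, at a cost polynomial in $Z/\rho'$.

The function $\psi$ is integrable and not identically zero, so $\widehat\psi(\nu)\ne0$ for some $\nu\ne0$. Moreover,

$$
\widehat\psi(\nu)\,e^{\mathrm i\nu z}=\int\psi(z+\beta)\,e^{-\mathrm i\nu\beta}\,d\beta.
$$

Restricting the integral to $|\beta|\le Z+1/\rho'$ costs $O(\rho')$. The integrand is Lipschitz in $\beta$, so a Riemann sum of mesh $\rho'/(Z+1/\rho')$ costs another $O(\rho')$. Dividing by $\widehat\psi(\nu)$ and taking imaginary parts gives the required neurons.

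(c) Let $C_V\ge1$ bound $V$ and its Lipschitz constant on $\mathcal B_{R+1}$, and take $T<1/C_V$. Every $Z\in\mathcal B_R$ starts an $(R+1)$-solution with

$$
\|X^\star(T)-Z-TV(Z)\|\le C_V^2T^2.
$$

Let $\Phi$ be the time-$T$ map of an extended GNDE with accuracy $T^2$ for these solutions. Its Euler approximations are message-passing fields. They converge to $\Phi$ on balls, uniformly over networks, because the velocity is uniformly Lipschitz. Hence $(\Phi-\mathrm{id})/T$ is a message-passing field within $(C_V^2+1)T$ of $V$ in $\|\cdot\|_R$. Let $T\to0$. ∎

**Proof of Theorem 2.** The target satisfies AS2, and its solutions starting in $\mathcal B_R$ stay in $\mathcal B_{R+T}$. On bounded intervals, $\tanh$ is a uniform limit of odd polynomials. Thus the components of the target field are limits of elements of $\mathcal P_{\rm odd}$.

Repeat the proof of Theorem 1(a) with $\vartheta=0$ and without the generator $1$. In every use of (9), $a$ is even and $b$ is odd. All profiles are therefore odd functions on $\mathbb R^{2F}$.

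On a centered cube, odd continuous functions lie in the closed span of the functions $\tanh(w\cdot z)$. To see this, let a finite signed measure annihilate that span. All odd Taylor coefficients of $\tanh$ are nonzero, so differentiation at $w=0$ shows that the measure annihilates every monomial of odd degree. It then annihilates every odd continuous function, and the Hahn–Banach theorem gives the claim. Hence Lemma 10 can use neurons without bias.

Finally, $c\tanh z=|c|\tanh(\pm z)$, so a neuron flow of duration $s$ equals a flow with gain one and duration $|c|s$. Only finitely many programs occur. Choose $\varrho$ so that each fits into time $\varrho h$, and fill the unused time with zero filters. The error estimate in Proposition 11 is unchanged. ∎

## Appendix E. Proofs for Adjoints

Along a solution of $\dot X=U_t(X)$, let $J$ solve $\dot J=DU_t(X)J$ on $L^2$ with $J(0)=I$. The adjoint is then

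$$
A(t)=\big(J(T)J(t)^{-1}\big)^*A(T). \tag{13}
$$

**Lemma 12.** *Suppose that AS1′ holds and that the target is a Lie field $P$. For every $R$ and $\varepsilon>0$, one control achieves $\mathcal E_{\rm fwd}\le\varepsilon$ and $\mathcal E_{\rm adj}\le\varepsilon$ for all $R$-solutions.*

*Proof.* Along $R$-solutions, $J^\star(t)$ and $J^\star(t)^{-1}$ are uniformly bounded. The lifted solutions $(X^\star,J^\star\xi)$ with $\|\xi\|_2\le1$ therefore stay in a fixed ball. By Proposition 11 in the lifted setting, one control makes $\sup_t\|X-X^\star\|$ and $\sup_t\|J-J^\star\|_{\rm op}$ as small as we wish. The Neumann series gives the same for the inverses. The claim follows from (13). ∎

**Proof of Theorem 3.** Take $P$ from Lemma 9 with radius $R+1$, scale $\delta/2$ and a tolerance $\eta$ to be chosen. Since $q_{\delta/2}\le\Lambda$, we have $\|DP\|_{\rm op}\le C$ on $\mathcal B_{R+1}$. Here and below, $C$ does not depend on $\delta$ or $\eta$.

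Let $X^P$ solve $\dot X^P=P(X^P)$ with $X^P(0)=X^\star(0)$. For small $\eta$, Grönwall's inequality with the Lipschitz constant of $V$ shows that $X^P$ exists on $[0,T]$ and satisfies

$$
\|X^P(t)-X^\star(t)\|\le C\eta\le\delta/2.
$$

Thus $q_{\delta/2}(X^P(t))\le q_\delta(X^\star(t))$. Since $X\mapsto DV(X)$ is Lipschitz on balls with respect to $\|\cdot\|_{\rm op}$,

$$
\|DP(X^P(t))-DV(X^\star(t))\|_{\rm op}\le C\eta+Cq_\delta(X^\star(t)).
$$

Let $A^P$ be the adjoint along $X^P$ with $A^P(T)=A^\star(T)$. Both adjoint equations have generators of norm at most $C$, so Grönwall's inequality gives

$$
\sup_t\|A^P(t)-A^\star(t)\|_2\le C\Big(\eta+\int_0^Tq_\delta(X^\star(t))\,dt\Big)\|A^\star(T)\|_2.
$$

Choose $\eta$ so that also $C\eta\le\varepsilon/2$. Applying Lemma 12 to $P$, with radius $R+1$ and accuracy $\varepsilon/2$, proves (5). ∎

**Proof of Corollary 4.** Solutions of an autonomous polynomial equation in a Banach space are analytic in time. If $X_f^\star(u,0)\ne X_f^\star(v,0)$, these two values therefore agree at only finitely many $t\in[0,T]$.

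In case (a), this applies to almost every pair $(u,v)$. By Fubini's theorem, for almost every $t$ the set of pairs with equal values has product measure zero. So $X_f^\star(\cdot,t)$ has an atomless distribution. The kernel is bounded by $1/c_{\min}$, and hence $q_\delta(X^\star(t))\to0$ as $\delta\to0$.

In case (b), for all but finitely many $t$ we have $q_\delta(X^\star(t))\to\max_{i,j}\mathbf L_{ij}\le1/d_{\min}$.

Both claims follow from (5) by dominated convergence. ∎

**Proof of Theorem 5.** *The graph.* Take the nodes $(a,j)$ with $a\in\{1,\dots,m\}$ and $j\in\mathbb Z/(2r+2)\mathbb Z$. Join $(a,j)$ to $(a',j\pm1)$ for all $a'$. This graph is $2m$-regular, and $\mathbf L=\Pi\otimes\mathbf C$. Here $\Pi$ is the rank-one projection with all entries $1/m$, and $\mathbf C$ is the normalized adjacency matrix of the cycle. The eigenvalues of $\mathbf C$ are

$$
\lambda_l=\cos\frac{l\pi}{r+1},\qquad 0\le l\le r+1.
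$$

Set $X_f^\star((a,j),0)=a/m$ in every channel. The target solution stays in $\mathcal B_{e^T}$. Its velocity is the same at all nodes, so differences between features are preserved. Each node gives weight $1/m$ to each of $m$ values spaced $1/m$ apart, which proves the assertion about $q_\delta$.

*The determinant.* The GNDE state and all its hidden features remain independent of $j$. The Jacobian of each layer therefore has the form $\sum_{k<K}M_k\otimes\mathbf C^k$, with possibly rectangular matrices $M_k$. The Jacobian of the whole velocity has the form $\sum_{k\le r}M_k(t)\otimes\mathbf C^k$ with $mF\times mF$ matrices $M_k(t)$.

If $\mathbf Cv=\lambda v$, then $J(T)$ preserves $\mathbb R^{mF}\otimes v$ and acts there by a matrix $J_\lambda$. Liouville's formula gives

$$
\log\det J_\lambda=\sum_{k=0}^r\lambda^k\int_0^T\operatorname{tr}M_k(t)\,dt,
$$

which is a polynomial in $\lambda$ of degree at most $r$. For the target,

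$$
J_\lambda^\star=\exp(T\lambda^{r+1}\,\Pi\otimes I_F),\qquad\log\det J_\lambda^\star=FT\lambda^{r+1},\qquad\|(J_\lambda^\star)^{-1}\|_{\rm op}\le e^T.
$$

The monic Chebyshev polynomial of degree $r+1$ takes the values $(-1)^l2^{-r}$ at the points $\lambda_l$. No monic polynomial of that degree can be smaller in modulus at all of these points. Otherwise the difference of the two polynomials would have degree at most $r$ and change sign $r+1$ times. Hence, for some eigenvalue $\lambda$,

$$
\big|\log\det\big(J_\lambda(J_\lambda^\star)^{-1}\big)\big|\ge2^{-r}FT. \tag{14}
$$

*The error.* By (13) at $t=0$, we have $\|J_\lambda-J_\lambda^\star\|_{\rm op}\le\mathcal E_{\rm adj}$. If $e^T\mathcal E_{\rm adj}>1/2$, the claimed bound holds. Otherwise, all $mF$ singular values of $J_\lambda(J_\lambda^\star)^{-1}$ lie within $e^T\mathcal E_{\rm adj}\le1/2$ of one. The left side of (14) is then at most $2mFe^T\mathcal E_{\rm adj}$, which again gives the bound.

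Finally, replace every node by the same number of copies, or by one of the equal intervals of a step graphon. Functions that are constant on these classes form an invariant, isometric copy of the original state space. The cluster weight and the lower bound are unchanged. ∎

**Proof of Theorem 6.** Call the new channel $y$, and put $Q^\flat=Q(X,y)e_{F+1}$ for $Q\in\mathcal Q$. These fields leave $X$ fixed, so

$$
[Q^\flat,Q'^\flat]=\{Q,Q'\}^\flat
$$

holds with no remainder. The generators of Lemma 7 become Lie fields, by (9) with $x=y$, $\omega=1$ and $\vartheta=0$. Thus each $V_f(X)e_{F+1}$ is a Lie field, and so is

$$
P(X,y)=\sum_{f=1}^F\big[V_f(X)e_{F+1},\ y\,e_f\big]=\Big(V(X),\ -\sum_{f=1}^FDV_f(X)[y\,e_f]\Big).
$$

The first component does not depend on $y$, and the last is linear in $y$. Hence $(X^\star,0)$ solves the equation with velocity $P$. The linearization along this solution is block diagonal, with first block $DV(X^\star)$, so the adjoint with terminal value $(A^\star(T),0)$ is $(A^\star,0)$. Lemma 12, applied with $F+1$ channels, completes the proof. ∎
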